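# Planning for Many Identical Objects: Tight Quasi-Polynomial Bounds under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Factoring a belief by objects makes tracking cheap. We determine what it does for search in object-oriented POMDPs with $n$ independent objects of one class, a fixed number $S\ge2$ of hidden states per object, one shared action per step, and additive rewards. For horizon $H$ and input length $N$, we give a planner that loses at most $\varepsilon\sqrt n+O(H^{5/2}\log N)$ in total reward and runs in time $\mathrm{poly}(N)\exp(O(\log^{2S-1}(H/\varepsilon)))$. Under the randomized Exponential Time Hypothesis (ETH), the exponent $2S-1$ is optimal for every $S$. The lower bound holds for static objects with identical priors, two observations, two actions and a polylogarithmic horizon. For two-state objects, polynomial input length and a suitable polylogarithmic horizon, a loss of $n^{0.49}$ therefore takes time $\exp(\Theta(\log^3n))$ under this hypothesis.

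## Introduction

A robot that surveys a field of rocks must choose one action on behalf of many objects. The joint state space is exponential in their number $n$. If the objects are independent, however, the belief is a product of $n$ small beliefs and can be updated exactly. OO-POMCP is built on this observation. Wandzel *et al.* [n.d.] bound its Q-value estimation error, test it on domains such as Joint Rock Sample, and conclude that the factored class stays tractable as $n$ grows.

Cheap tracking leaves open the cost of finding a good policy. We study that cost in a very favorable case: all objects belong to one class with a constant number $S$ of states. If the states were visible, one could count the objects in each state and plan exactly in polynomial time. With hidden states, the objects acquire many different beliefs, and counting no longer gives a small state space.

The relevant scale is $\sqrt n$. For a fixed model and horizon, the best plan that ignores all observations is within $O(\sqrt n)$ of optimal, by Hoeffding's inequality and a union bound over action sequences. The question is how much of this $\sqrt n$ an efficient planner can recover.

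We first give a planner that recovers all but $\varepsilon\sqrt n+O(H^{5/2}\log N)$. Its running time is quasi-polynomial in $H/\varepsilon$, and it needs no mixing or observability assumption.

We then prove, under randomized ETH, that its exponent is optimal. The hard domain is a variant of Joint Rock Sample in which the agent chooses among sensors. On this domain no polynomial-time planner achieves loss $n^{1/2-\delta}$ for any fixed $\delta>0$. This includes OO-POMCP with polynomially many simulations and error-free tracking.

## Related Work

Wandzel *et al.* [2019] introduced OO-POMDPs. The analysis of Wandzel *et al.* [n.d.] concerns the evaluation of given policy trees and assumes that the value function is a sum over objects. Independence does not imply this assumption: at the last step of our domain, the optimal value is the positive part of such a sum.

Planning is PSPACE-hard for POMDPs and for restless bandits [Papadimitriou and Tsitsiklis, 1987; 1999]. Golowich *et al.* [2022] give a quasi-polynomial algorithm for observable POMDPs and a quasi-polynomial lower bound under ETH. These reductions use growing state spaces or heterogeneous components. Ours needs only identical two-state objects. Sparse sampling [Kearns *et al.*, 2002] avoids the joint state space but is exponential in the horizon. Recent counting methods for indistinguishable agents are polynomial in the population size when the horizon is fixed [Karabulut and Braun, 2026].

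The closest work is on large, fully observed populations. Gast and Gaujal [2009] establish the $\sqrt n$ scale for particles under a common control. Yan *et al.* [2024] use a Gaussian approximation to obtain polylogarithmic total loss in restless bandits, for a fixed horizon and a unique fluid optimum. We borrow the idea of a Gaussian approximation. Here the horizon grows, the fluid optimum need not be unique, and the covariances depend on an entire distribution of beliefs.

To compress that distribution, we adapt moment matching [Daskalakis and Papadimitriou, 2015] and the merging of nearby search nodes [Hsu *et al.*, 2007]. We know of no earlier quasi-polynomial algorithm or superpolynomial lower bound for the single-class problem with fixed $S$.

## Preliminaries

Fix $S\ge2$, let $d=S-1$, and number the states $0,\dots,d$. Implied constants may depend on $S$. We write $\mathbf 1$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, $W_1$ for the Wasserstein distance, and $Z$ for a standard Gaussian. Products of vectors such as $\lambda\lambda'$ are coordinatewise.

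### Single-Class OO-POMDP

The agent walks on a known *map*. This is a directed graph with layers $0,\dots,H$ and one root, in which every node before the last layer has an outgoing edge. An action is an edge leaving the current node. A model with no agent position is the special case of one node per layer.

Edge $e$ carries a reward vector $r_e\in[-1,1]^S$ and nonnegative $S\times S$ matrices $M_{e,o}$, one per observation, whose sum $P_e$ is stochastic. When the agent takes $e$, each object responds independently. An object in state $s$ contributes reward $r_e(s)$, and it moves to $s'$ and emits $o$ with probability $M_{e,o}(s,s')$. The agent sees each object's observation, but not the states or rewards.

The initial states are independent with laws $b_1,\dots,b_n$. The input lists these laws and the map as rational numbers, so its length $N$ is at least $n$ and $H$.

Let $V^*$ be the optimal expected total reward. The *loss* of a planner is $V^*$ minus its expected total reward. Planners may be online and randomized, and their time includes preprocessing and one episode.

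### Exponential Time Hypothesis

Randomized ETH states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT formulas with $q$ clauses in time $O(2^{c_0q})$. This form is equivalent to the usual one by the sparsification lemma [Impagliazzo *et al.*, 2001].

## Gaussian Search with Merged Nodes

Under edge $e$, an object's belief $b$ moves to $b'=bM_{e,o}/(bM_{e,o}\mathbf 1)$ with probability $bM_{e,o}\mathbf 1$. Thus $\mathbb Eb'=bP_e$. Let $c_e(b)$ be the covariance of $b'$, and note that $0\preceq c_e(b)\preceq I$.

For a path $w$ from the root, let $b_i^w$ be the random belief of object $i$ when $w$ is followed without feedback. Define

$$\mu_w=\frac1n\sum_i\mathrm{Law}(b_i^w),\qquad \Gamma_{we}=n\int c_e\,d\mu_w .$$

Expected rewards depend only on the sum of the beliefs. Our planner tracks the beliefs exactly, but during search it treats the increments of their sum as Gaussian. Given positive semidefinite approximations $\tilde\Gamma_{we}$ of $\Gamma_{we}$, set $U_w=0$ for paths of length $H$, and

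$$Q_w(x,e)=x\cdot r_e+\mathbb E\,U_{we}\big(xP_e+\tilde\Gamma_{we}^{1/2}Z\big),\qquad U_w(x)=\max_eQ_w(x,e).\tag{1}$$

The planner acts greedily on $Q_w$ at the true sum of beliefs. Recursion (1) has no observation branching, but it still has exponentially many paths. We therefore merge paths whose measures $\mu_w$ nearly agree on a short list of local moments.

## Theoretical Analysis

**Theorem 1.** *Fix $S\ge2$. For every single-class OO-POMDP and every $\varepsilon\in(0,1/2]$, a deterministic planner achieves loss at most*

$$\varepsilon\sqrt n+O(H^{5/2}\log N)$$

*in time $\mathrm{poly}(N)\exp\big(O(\log^{2S-1}(H/\varepsilon))\big)$.*

**Theorem 2.** *Fix $S\ge2$. There is a constant $C$ with the following property. Let $m\ge C$, $\varepsilon=2^{-Cm}$ and $n\ge\varepsilon^{-3}$. From a 3-SAT formula with at most $m^{2S-1}$ clauses, one can construct in time $\mathrm{poly}(n)$ a single-class OO-POMDP with $n$ objects and a number $\vartheta$ such that*

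- *$V^*\ge\vartheta+2\varepsilon\sqrt n$ if the formula is satisfiable;*
- *$V^*\le\vartheta$ otherwise.*

*The objects are static and have uniform priors. There are two observations, at most two actions per node, and $H=O(m^{4S-2})$.*

The proofs are in Appendices A–C. The exponent has the same source in both theorems. At precision $2^{-m}$, a distribution of beliefs has about $m^{d}$ relevant scales, $m^{d}$ moments per scale, and $m$ digits per moment. Theorem 1 shows that these $m^{2d+1}=m^{2S-1}$ digits suffice for planning. Theorem 2 uses a constant fraction of that many digits to encode clauses.

**Corollary 3.** *Fix $S\ge2$ and assume randomized ETH. Consider single-class instances with $N=\mathrm{poly}(n)$ and $H\le(\log n)^{b}$, for a fixed $b\ge4S-1$.*

1. *The guarantee of Theorem 1 cannot be achieved in time $\mathrm{poly}(N)\exp(o(\log^{2S-1}(1/\varepsilon)))$.*
2. *For fixed $\delta\in(0,1/2)$, loss $O(n^{1/2-\delta})$ is achievable in time $\exp(O(\log^{2S-1}n))$, but not in time $\exp(o(\log^{2S-1}n))$.*
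3. *Let $\ell=(\log n)^{1/(2S-1)}$. For every constant $a$, loss $O(\sqrt n\,e^{-a\ell})$ is achievable in polynomial time. Loss $\sqrt n\,e^{-\omega(\ell)}$ is not.*

*Proof.* The upper bounds follow from Theorem 1 with $\varepsilon=n^{-\delta}$ and $\varepsilon=e^{-a\ell}$.

For the lower bounds, take a formula with $q$ clauses and apply Theorem 2 with $m=\lceil q^{1/(2S-1)}\rceil$. A planner with loss at most $\varepsilon\sqrt n$ earns at least $\vartheta+\varepsilon\sqrt n$ if the formula is satisfiable, and at most $\vartheta$ otherwise. Simulating $\mathrm{poly}(n)$ episodes distinguishes these cases.

For part 1, take $n=\lceil\varepsilon^{-3}\rceil$ and run the planner with $\varepsilon/2$. For part 2, take $n=\lceil\varepsilon^{-\max(3,2/\delta)}\rceil$. Both choices decide the formula in time $2^{o(q)}$. For part 3, take $n=\lceil2^{\gamma q}\rceil$ with $\gamma>0$ fixed. The assumed loss is below $\varepsilon\sqrt n$ for large $q$, and the time is $2^{O(\gamma q)}$. A small $\gamma$ contradicts the hypothesis. ∎

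## A Hard Domain

In Rock Sample [Smith and Simmons, 2004], an agent senses static rocks before collecting them. The joint version of Wandzel *et al.* [n.d.] senses all rocks at once. We add a choice of sensors.

Each rock has a uniformly random fixed state, and state $0$ is good. A *test* $z\in[0,1]^S$ makes each rock in state $s$ ping with probability $z_s$.

The map has $T$ consecutive blocks, each consisting of two corridors of $K$ edges. In block $t$ the agent picks a corridor $\sigma_t\in\{\pm1\}$. Its $k$-th edge gives no reward and applies the test

$$\theta_{t,k}\lambda_k,\qquad \theta_{t,k}=\kappa(1+\sigma_tu_{t,k}).\tag{2}$$

Here $\lambda_k$ is a positive vector, $|u_{t,k}|\le1$, and $\kappa$ is small. At the end, the agent either exits with reward zero or collects all rocks, with reward $r(s)=\mathbb 1[s=0]-1/S$ per rock. Thus $H=TK+1$.

Every plan that ignores the observations earns zero. A good policy must choose corridors that make the posterior as variable as possible. For fixed $\sigma$, let $v(\sigma)$ be the variance of one rock's final posterior probability of being good.

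We choose the tests so that, to second order in $\kappa$, $v(\sigma)$ is a constant plus a negative definite quadratic form in $\sum_t\sigma_tu_t$. Maximizing it is then a vector partition problem. The main step is to obtain a form of dimension $m^{2d}$ with eigenvalues of magnitude at least $2^{-O(m)}$.

## Conclusion

For independent objects of one class, exact tracking reduces the cost of search to quasi-polynomial, up to the loss in Theorem 1. Under randomized ETH it cannot reduce it further, and the exponent is exactly $2S-1$.

The lower bound is a worst-case statement with finely tuned sensors. It does not show that the standard benchmark instances are hard. We also leave open the best dependence on $H$ in the additive term of Theorem 1.

## Appendix

### A. Proof of Theorem 1

The first lemma is a Wasserstein central limit theorem of a standard type; compare [Zhai, 2018]. We prove it because we need uniformity over all covariances.

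**Lemma 1.** *Let $Y_1,\dots,Y_n\in\mathbb R^S$ be independent and centered, with $|Y_i|\le2$ and total covariance $\Gamma$. Then $W_1(\sum_iY_i,\mathcal N(0,\Gamma))=O(\log(n+1))$.*

*Proof.* Add an independent $\mathcal N(0,4I)$ to both sides, at cost $O(1)$. Then replace the $Y_i$, in order, by Gaussians with the same covariances $\Sigma_i$.

Let $f$ be 1-Lipschitz, $A_i=4I+\sum_{j<i}\Sigma_j$, and $f_i(x)=\mathbb Ef(x+A_i^{1/2}Z)$. Put one derivative on $f$ and two on the Gaussian density. This gives

$$|D^3f_i(x)[y,y,y]|\le2|y|\;y^\top A_i^{-1}y .$$

By Taylor's theorem, the $i$-th replacement costs $O(\mathrm{tr}\,A_i^{-1}\Sigma_i)$. For the Gaussian remainder this uses Cauchy–Schwarz. The eigenvalues of $A_i^{-1}\Sigma_i$ lie in $[0,1]$, so its trace is at most $2\log(\det A_{i+1}/\det A_i)$. These terms sum to at most $2S\log(n+1)$. ∎

**Lemma 2.** *For $\Gamma,\Gamma'\succeq0$ and $\beta>0$,*

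$$W_1(\mathcal N(0,\Gamma),\mathcal N(0,\Gamma'))\le2\sqrt{S\beta}+\|(\Gamma+\beta I)^{-1/2}(\Gamma'-\Gamma)\|_F .$$

*Proof.* Pass to $A=\Gamma'+\beta I$ and $B=\Gamma+\beta I$, at cost $2\sqrt{S\beta}$. The remaining distance is at most $\|X\|_F$, where $X=A^{1/2}-B^{1/2}$. We have $XA^{1/2}+B^{1/2}X=A-B$. Hence $|u^\top Xv|\le|u^\top B^{-1/2}(A-B)v|$ for eigenvectors $u$ of $B$ and $v$ of $A$. Sum the squares over orthonormal eigenbases. ∎

**Lemma 3.** *Suppose $\|\tilde\Gamma_{we}-\Gamma_{we}\|_F\le\eta n$ for all $w,e$. There is $\Delta=O(H^2\sqrt{\eta n}+H^{5/2}\log N)$ such that $|V^*-U_\emptyset(\sum_ib_i)|\le\Delta$. A policy whose actions are always within $\zeta$ of maximizing $Q_w$ at the true sum of beliefs has loss at most $2\Delta+H\zeta$.*

*Proof.* Independently for each object, generate observations and beliefs $b_i^w$ on the whole tree of paths, branching independently at each edge. Any policy can be realized by reading these variables along the path it selects.

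Put $\hat\Gamma_{we}=\sum_ic_e(b_i^w)$, which has mean $\Gamma_{we}$. Let $L=(H+1)\log N$, so that there are at most $e^L$ paths. Fix $w,e$ and write $B=\Gamma_{we}+LI$. The matrices $B^{-1/2}c_e(b_i^w)$ are independent, and their entries are bounded by $L^{-1/2}$. Since $c_e^2\preceq c_e$,

$$\sum_i\mathbb E\|B^{-1/2}c_e(b_i^w)\|_F^2\le\mathrm{tr}(B^{-1}\Gamma_{we})\le S .$$

Apply Bernstein's inequality to each entry and take a union bound over paths. By Lemma 2 with $\beta=L$,

$$\mathbb E\max_{w,e}W_1\big(\mathcal N(0,\hat\Gamma_{we}),\mathcal N(0,\Gamma_{we})\big)=O(\sqrt L).\tag{3}$$

By Lemma 2 with $\beta=\eta n$, replacing $\Gamma_{we}$ by $\tilde\Gamma_{we}$ costs $O(\sqrt{\eta n})$.

Now fix a policy $\pi$. Let $w_t$ be its path, $e_t$ its next edge, and $X_t$ the sum of beliefs. Given the history and $e_t$, the vector $X_{t+1}-X_tP_{e_t}$ satisfies the assumptions of Lemma 1 with covariance $\hat\Gamma_{w_te_t}$. Each $U_w$ is $H$-Lipschitz in $\ell_1$, by induction, because $P_e$ is stochastic. Therefore

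$$\mathbb E\big[X_t\cdot r_{e_t}+U_{w_{t+1}}(X_{t+1})-Q_{w_t}(X_t,e_t)\big]$$

has absolute value $O(H(\log(n+1)+\sqrt L+\sqrt{\eta n}))$. Summing over $t$ gives

$$\Big|V^\pi-U_\emptyset(X_0)+\mathbb E\sum_t\big(U_{w_t}(X_t)-Q_{w_t}(X_t,e_t)\big)\Big|\le\Delta .$$

Each term of the sum is nonnegative, and it vanishes for the greedy policy. Both claims follow. ∎

To compare distributions of beliefs, let $\mathcal F$ consist of all finite sums

$$F(b)=\sum_j\frac{(b\cdot u_j)(b\cdot v_j)}{b\cdot\lambda_j},\qquad 0\le u_j,v_j\le\lambda_j,\quad\sum_j\lambda_j=\mathbf 1 .$$

Terms with zero denominator are read as zero. Each $F$ is homogeneous of degree one and takes values in $[0,1]$ on the simplex. Its partial derivatives on the positive orthant lie in $[-1,2]$, so it is 2-Lipschitz in $\ell_1$. Define

$$\mathrm{dist}(\mu,\nu)=\sup_{F\in\mathcal F}\Big|\int F\,d(\mu-\nu)\Big| .$$

By homogeneity, $\mathbb E[F(b')\mid b]=\sum_oF(bM_{e,o})$, and this function again belongs to $\mathcal F$. Thus **a Bayes update never increases dist**.

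With $F(b)=b_sb_{s'}/(b\cdot\mathbf 1)$, entry $(s,s')$ of $c_e(b)$ equals $\mathbb E[F(b')\mid b]-F(bP_e)$. This is a difference of two members of $\mathcal F$, so

$$\Big\|\int c_e\,d(\mu-\nu)\Big\|_F\le2S\,\mathrm{dist}(\mu,\nu).\tag{4}$$

**Lemma 4.** *For $k\ge1$ there are $D=O(k^{2d})$ efficiently computable functions $\phi_j$ from the simplex to $[-2,2]$ with the following property. If probability measures $\mu,\nu$ satisfy $|\int\phi_j\,d(\mu-\nu)|\le2^{-k}/D$ for all $j$, then $\mathrm{dist}(\mu,\nu)=O(2^{-k})$.*

*Proof.* Replace $b$ by $z=b+2^{-k}\mathbf 1$. This changes each $F$ by $O(2^{-k})$. Let $s^*$ be the first index of a largest coordinate of $z$, and put $y=z/z_{s^*}$.

For $s\ne s^*$ there is $j_s\in\{0,\dots,k\}$ with $y_s\in(2^{-j_s-1},2^{-j_s}]$. Write

$$y_s=y_s^\circ(1+h_s/3),\qquad y_s^\circ=\tfrac34\,2^{-j_s},\qquad|h_s|\le1,$$

and set $y^\circ_{s^*}=1$. Call $(s^*,(j_s))$ the *cell* of $b$. There are at most $S(k+1)^d$ cells.

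For complex $h$ with all $|h_s|\le2$, we have $\mathrm{Re}\,y_s\ge y_s^\circ/3$ and $|y_s|\le5y_s^\circ/3$. So $F(y)$ is analytic in $h$, and

$$|F(y)|\le\tfrac{25}3\sum_jy^\circ\cdot\lambda_j\le9S .$$

By Cauchy's estimate, the coefficient of $h^\alpha$ is at most $9S\,2^{-|\alpha|}$ in absolute value. Keeping only $\alpha\in\{0,\dots,k\}^d$ costs $O(2^{-k})$.

Take as the $\phi_j$ the functions $z_{s^*}\,\mathbb 1[b\in\text{cell}]\,h^\alpha$. Since $F(z)=z_{s^*}F(y)$, every $F$ is uniformly within $O(2^{-k})$ of a linear combination of them with coefficients $O(1)$. ∎

*Proof of Theorem 1.* Partition $[-2,2]^D$ into boxes of side $2^{-k}/D$. There are $\exp(O(k^{2d+1}))$ boxes. The *signature* of $\nu$ is the box containing $(\int\phi_j\,d\nu)_j$.

Build a search graph layer by layer. A search node consists of a map node and a representative measure $\nu$, starting from $\mu_\emptyset$. To expand it along $e$, apply the Bayes update to $\nu$. Round the resulting points and masses so that dist changes by $O(2^{-k})$ and the description has $2^{O(k)}$ bits. If a search node at the new map node already has the same signature, use it as the successor. Otherwise create a new one.

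Each path $w$ leads to a representative $\nu_w$. Updates do not increase dist, so Lemma 4 and induction give $\mathrm{dist}(\nu_w,\mu_w)=O(H2^{-k})$. Put $\tilde\Gamma_{we}=n\int c_e\,d\nu_w$. By (4), Lemma 3 applies with $\eta=O(H2^{-k})$. Choose $k=\lceil\log_2(H^5/\varepsilon^2)\rceil+O(1)$. Then the contribution of $H^2\sqrt{\eta n}$ to $2\Delta$ is at most $\varepsilon\sqrt n$.

The functions in (1) now depend on $w$ only through its search node. We tabulate them backward on a grid of mesh $1/H$. Replace each Gaussian by a distribution on grid points within radius $\mathrm{poly}(nH)$, at $W_1$ distance $O(1/H)$. Since $S$ is fixed, this takes time $\mathrm{poly}(nH)$ per Gaussian, and each table needs $\mathrm{poly}(nH)$ points.

By the Lipschitz bound, each layer adds $O(1)$ numerical error. The tabulated greedy action is therefore within $\zeta=O(H)$ of the maximum. Exact tracking takes time $\mathrm{poly}(N)$. Lemma 3 gives the stated loss, and the total time is $\mathrm{poly}(N)\exp(O(k^{2S-1}))$. ∎

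### B. Proof of Theorem 2

We first show that choosing corridors adaptively gains almost nothing.

**Lemma 5.** *In the hard domain, $V^*=\sqrt{n\max_\sigma v(\sigma)/(2\pi)}\pm O(H^{5/2}\log N)$.*

*Proof.* Apply Lemma 3 with $\tilde\Gamma=\Gamma$. Here $P_e=I$, and only $x\cdot r$ matters. The posterior is a martingale, so the variances $r^\top\Gamma_{we}r$ along the path $\sigma$ sum to $nv(\sigma)$.

The expectation $\mathbb E(a+\sqrt y\,Z)_+$ increases with $y$. Backward induction therefore gives $U_w(x)=\mathbb E(x\cdot r+\sqrt{y_w}\,Z)_+$, where $y_w$ is the largest total variance of a continuation of $w$. At the root, $x\cdot r=0$ and $y_\emptyset=n\max_\sigma v(\sigma)$. ∎

Define

$$\Psi(z)=\frac{z_0^2}{z\cdot\mathbf 1},\qquad\mathcal K(\lambda,\lambda')=\Psi(\lambda\lambda').$$

We also write $\mathcal K$ for the matrix with entries $\mathcal K(\lambda_k,\lambda_l)$. Index the $TK$ tests by $e=(t,k)$, and let $\lambda_e=\lambda_k$. An observation sequence with likelihood vector $z$ has probability $z\cdot\mathbf 1/S$ and posterior $z/(z\cdot\mathbf 1)$. Summing over the set $J$ of tests that ping gives $v(\sigma)=\Phi(\sigma)/S-1/S^2$, where

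$$\Phi(\sigma)=\sum_J\Big(\prod_{e\in J}\theta_e\Big)\,\Psi\Big(\prod_{e\in J}\lambda_e\prod_{e\notin J}(\mathbf 1-\theta_e\lambda_e)\Big).\tag{5}$$

**Lemma 6.** *Suppose all $\lambda_k$ are rational and lie in $(0,\Lambda]^S$, with $\Lambda\ge1$. Let $\kappa_0=1/(16H\Lambda)$. There is a subspace $E_0\subseteq\mathbb R^K$ of codimension at most $S+2$, depending only on $T$ and the $\lambda_k$, with the following property. If every $u_t$ lies in $E_0$ and $0<\kappa\le\kappa_0/2$, then*

$$\Big|\Phi(\sigma)-\Phi_0-\tfrac12\kappa^2\,y^\top\mathcal Ky\Big|\le6(\kappa/\kappa_0)^3,\qquad y=\sum_t\sigma_tu_t .$$

*The number $\Phi_0$ does not depend on $\sigma$. Both $E_0$ and $\Phi_0$ are computable in polynomial time.*

*Proof.* View (5) as a function of complex $\kappa$ with $|\kappa|\le\kappa_0$. Each coordinate of $\prod_{e\notin J}(\mathbf 1-\theta_e\lambda_e)$ is within $e^{1/8}-1<0.14$ of $1$. So each $\Psi$ in (5) is analytic and bounded by $2\Lambda^{|J|}$, and

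$$|\Phi|\le2\prod_e(1+|\theta_e|\Lambda)\le3 .$$

By Cauchy's estimate, the terms of degree at least three sum to at most $6(\kappa/\kappa_0)^3$.

The terms of degree at most two are

$$\Psi(\mathbf 1)+\sum_{t,k}\big(a_k\theta_{t,k}+a_k'\theta_{t,k}^2\big)+\sum_{e<e'}\theta_e\theta_{e'}G(\lambda_e,\lambda_{e'}),$$

where $a_k=\Psi(\lambda_k)-\nabla\Psi(\mathbf 1)\cdot\lambda_k$, $a_k'=\frac12\lambda_k^\top\nabla^2\Psi(\mathbf 1)\lambda_k$, and

$$G(\lambda,\lambda')=\mathcal K(\lambda,\lambda')-\big(\nabla\Psi(\lambda)+\nabla\Psi(\lambda')-\nabla\Psi(\mathbf 1)\big)\cdot(\lambda\lambda')+\lambda^\top\nabla^2\Psi(\mathbf 1)\lambda' .$$

Substitute (2) and use $\sigma_t^2=1$. The result is

$$\Phi_0+\kappa\,a\cdot y+\kappa^2g\cdot y+\tfrac12\kappa^2y^\top Gy,\qquad g_k=2a_k'-G_{kk}+T\sum_lG_{kl}.$$

Let $E_0$ be defined by $a\cdot y=0$, $g\cdot y=0$ and $\sum_ky_k\lambda_k=0$. Every term of $G-\mathcal K$ is linear in $\lambda$ or in $\lambda'$. Hence $y^\top Gy=y^\top\mathcal Ky$ on $E_0$. ∎

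The next lemma is proved in Appendix C.

**Lemma 7.** *For all large $m$, one can construct in time $\mathrm{poly}(m)$ rational vectors $\lambda_1,\dots,\lambda_K\in(0,2^{O(m)}]^S$, with $K=O(m^{2S-1})$, and a rational subspace $E\subseteq\mathbb R^K$ of dimension $m^d(m+1)^d$, such that*

$$y^\top\mathcal Ky\le-2^{-O(m)}|y|^2\qquad\text{for all }y\in E .$$

*Proof of Theorem 2.* We begin with a standard encoding of 3-SAT as partition. Let the formula have $q\le m^{2d+1}$ clauses. Introduce a sign $\sigma_*$, one sign per variable, and two slack signs per clause. This gives $T\le5q+1$ signs. For each clause write

$$\ell_1+\ell_2+\ell_3+\sigma'+\sigma''-\sigma_*=0,$$

where $\ell_i$ is the variable's sign, negated for a negative literal, and $\sigma',\sigma''$ are the slacks. Flipping all signs preserves solutions, so we may take $\sigma_*=1$. The slacks can then complete the equation exactly when some $\ell_i=1$.

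Each left side is an integer of absolute value at most 6. We can therefore combine up to $m$ equations into one equivalent equation with multipliers $1,7,\dots,7^{m-1}$. Let $D=m^{2d}$. We obtain vectors $w_t\in\mathbb Z^{D}$, with entries bounded by $7^m$, such that $\sum_t\sigma_tw_t=0$ is solvable exactly when the formula is satisfiable.

Take the $\lambda_k$ from Lemma 7. For large $m$, the space $E\cap E_0$ has dimension at least $D$. By Gram–Schmidt and rational rescaling, find orthogonal vectors $f_1,\dots,f_D$ in it with norms in $[1/2,1]$. Put

$$u_t=\frac1{D7^m}\sum_iw_{t,i}f_i .$$

Then $|u_t|\le1$. If $\sigma$ solves the equations, then $y=0$. Otherwise $|y|\ge1/(2D7^m)$, and $y^\top\mathcal Ky\le-\zeta$ for an explicit $\zeta=2^{-O(m)}\le1$.

Choose $\kappa=\zeta\kappa_0^3/48$. All tests are valid, and the error in Lemma 6 is at most $\kappa^2\zeta/8$. Thus

- $\max_\sigma\Phi\ge\Phi_0-\kappa^2\zeta/8$ if the formula is satisfiable;
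- $\max_\sigma\Phi\le\Phi_0-3\kappa^2\zeta/8$ otherwise.

Equivalently, we can compute $v_0$ such that $\max_\sigma v\ge v_0+\gamma$ in the first case and $\max_\sigma v\le v_0$ in the second, where $\gamma=\kappa^2\zeta/(4S)=2^{-O(m)}$. If $v_0<0$, the formula must be satisfiable and $\vartheta=-n$ works. So assume $v_0\ge0$. Since $v\le1/4$, in the satisfiable case $\sqrt{\max_\sigma v}\ge\sqrt{v_0}+\gamma$.

Choose $C$ so that $\varepsilon=2^{-Cm}\le\gamma/20$. We have $H=TK+1=O(m^{4S-2})$ and $N=\mathrm{poly}(n)$. The error in Lemma 5 is thus polylogarithmic in $n$. For large $C$ it is below $n^{1/6}\le\varepsilon\sqrt n$.

Let $\vartheta$ be a rational number within $\varepsilon\sqrt n$ of $\sqrt{nv_0/(2\pi)}+2\varepsilon\sqrt n$. Lemma 5 gives both claims. ∎

### C. Proof of Lemma 7

We construct two families of vectors. The kernel pairs the families almost like the identity matrix, and it nearly vanishes within the second family. A suitable difference of the two is then negative definite. The constants $C_1,C_2,\rho,C_3,R$ below depend only on $S$ and are chosen in that order.

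**Step 1: extracting monomials.** Let $\rho\le1/4$ be a positive rational. For $0\le a\le2m$, let $\ell_a(f)$ be the coefficient of $h^a$ in the polynomial that interpolates $f$ at the nodes $\rho i/(3m)$, $0\le i\le3m$. This is a signed combination of values of $f$.

For $\rho=1$, Lagrange's formula bounds the sum of its absolute weights by

$$\sum_i\frac{(6m)^{3m}}{i!\,(3m-i)!}\le(4e)^{3m}.$$

For general $\rho$, the weights scale by $\rho^{-a}$.

For $\alpha\in\{m,\dots,2m\}^S$, let $\ell_\alpha=\bigotimes_s\ell_{\alpha_s}$. It acts on a grid $\mathcal H\subset[0,\rho]^S$ of $(3m+1)^S$ points. With $C_1=(4e)^{3S}$, its total absolute weight is at most $C_1^m\rho^{-|\alpha|}$. Consequently

$$\ell_\alpha(h^\alpha)=1,\qquad|\ell_\alpha(h^\beta)|\le C_1^m\rho^{|\beta|-|\alpha|}.$$

Interpolation is exact up to degree $3m$. So if $\beta\ne\alpha$ and $\ell_\alpha(h^\beta)\ne0$, then $\beta\ge\alpha$ coordinatewise and $|\beta|>|\alpha|+m$.

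For $p$ in the simplex, expand with multinomial coefficients:

$$\frac1{1-p\cdot h}=\sum_\beta\binom{|\beta|}{\beta}p^\beta h^\beta .$$

Define $\psi_\alpha(p)=\binom{|\alpha|}{\alpha}^{-1}\ell_\alpha\big(1/(1-p\cdot h)\big)$. We claim that

$$|\psi_\alpha(p)-p^\alpha|\le(C_1\rho)^m,\qquad|\psi_\alpha(p)|\le2C_1^m\rho^{-|\alpha|}\big(\min_sp_s\big)^m.\tag{6}$$

The first bound follows by summing a geometric series, since $\sum_{|\beta|=j}\binom j\beta p^\beta=1$.

For the second, fix $s$. Every contributing $\beta$ has $\beta_s\ge m$. Hence $p^\beta\le p_s^m\tilde p^\beta$, where $\tilde p$ is $p$ with coordinate $s$ replaced by $1$. Finally, $\sum_\beta\binom{|\beta|}\beta(\rho\tilde p)^\beta\le1/(1-2\rho)\le2$.

**Step 2: interpolation at one scale.** Let $\Xi$ consist of the $(m+1)^d$ points $\xi$ of the simplex with

$$\xi_s\in\Big\{\frac{m+i}{2Sm}:0\le i\le m\Big\}\qquad(s=1,\dots,d).$$

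These satisfy $\xi_0\ge1/S$.

Let $L_\xi(p_1,\dots,p_d)$ be the tensor Lagrange polynomial that equals one at $\xi$ and zero on the rest of $\Xi$. The polynomial

$$L_\xi(p)\prod_{s=0}^d(p_s/\xi_s)^m$$

has the same values on $\Xi$, and all its exponents lie in $\{m,\dots,2m\}^S$. By Lagrange's formula as in Step 1, its absolute coefficients sum to at most $C_2^m$.

Replace each monomial $p^\alpha$ in it by $\psi_\alpha(p)$, and fix $\rho\le1/(2C_1C_2)$. By (6), we obtain functions

$$\psi_\xi(p)=\sum_{h\in\mathcal H}\frac{\omega_\xi(h)}{1-p\cdot h}$$

that satisfy, for a constant $C_3\ge1$ and all $\xi'\in\Xi$,

$$\big|\psi_\xi(\xi')-\mathbb 1[\xi=\xi']\big|\le2^{-m},\qquad\sum_h|\omega_\xi(h)|\le C_3^m,\qquad|\psi_\xi(p)|\le2\big(C_3\min_sp_s\big)^m.\tag{7}$$

**Step 3: separating the scales.** Fix an integer $R\ge4SC_3^2$. For $j\in\{1,\dots,m\}^d$, write $R^{\pm j}=(1,R^{\pm j_1},\dots,R^{\pm j_d})$. The list $\lambda_1,\dots,\lambda_K$ consists of

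$$x_{j,\xi}=R^{-j}\,\xi/\xi_0\quad(\xi\in\Xi),\qquad z_{j,h}=R^{j}(\mathbf 1-h)\quad(h\in\mathcal H).$$

There are $O(m^{2d+1})$ of them. Their coordinates are positive and at most $R^m$, and their zeroth coordinates are at most $1$.

Write $[\lambda]$ for the unit vector of $\mathbb R^K$ indexed by $\lambda$, and regard $\mathcal K$ as a bilinear form. Set

$$\chi_{j,\xi}=\sum_{h\in\mathcal H}\frac{\omega_\xi(h)}{\xi_0(1-h_0)^2}\,[z_{j,h}],\qquad\text{so that}\quad\|\chi_{j,\xi}\|_1\le2SC_3^m .$$

Direct substitution gives, for each listed $\lambda$,

$$\mathcal K([\lambda],\chi_{j,\xi})=\lambda_0\,\frac{p_0}{\xi_0}\,\psi_\xi(p),\qquad p=\frac{\lambda R^j}{\lambda\cdot R^j}.\tag{8}$$

There are two cases.

- If $\lambda=x_{j,\xi'}$, then $p=\xi'$. By (7), expression (8) equals $\mathbb 1[\xi=\xi']+O(2^{-m})$.
- If $\lambda=x_{j',\xi'}$ with $j'\ne j$, or if $\lambda$ is any $z_{j',h}$, then some ratio $p_s/p_0$ is at most $1/R$ or at least $R/(2S)$. Hence $\min_sp_s\le2S/R$. By (7), expression (8) is at most $2S(2SC_3/R)^m$ in absolute value.

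Abbreviate $i=(j,\xi)$. The choice of $R$ and the bound on $\|\chi_i\|_1$ now give

$$\mathcal K([x_i],\chi_{i'})=\mathbb 1[i=i']+O(2^{-m}),\qquad\mathcal K(\chi_i,\chi_{i'})=O(2^{-m}).$$

Also $0<\mathcal K(x_i,x_{i'})\le1$, since the zeroth coordinates of the $x_i$ equal one.

**Step 4: the negative subspace.** There are $D'=m^d(m+1)^d$ indices $i$. Put $\tau=1/(2D')$ and $y_i=\tau[x_i]-\chi_i$. Then

$$\mathcal K(y_i,y_{i'})=-2\tau\,\mathbb 1[i=i']+\tau^2\mathcal K(x_i,x_{i'})+O(2^{-m}).$$

The second term has operator norm at most $\tau^2D'=\tau/2$. The third has operator norm $O(D'2^{-m})$, which is at most $\tau/2$ for large $m$. The matrix $(\mathcal K(y_i,y_{i'}))$ is therefore at most $-\tau I$, and the $y_i$ are linearly independent.

Let $E$ be their span. For $y=\sum_ic_iy_i$, we have $y^\top\mathcal Ky\le-\tau|c|^2$ and $|y|\le2^{O(m)}|c|$. This proves the inequality. All numbers in the construction are rational and computable in time $\mathrm{poly}(m)$. ∎

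## References

[Daskalakis and Papadimitriou, 2015] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162, 2015.

[Gast and Gaujal, 2009] N. Gast and B. Gaujal. A mean field approach for optimization in particles systems and applications. arXiv:0903.2352, 2009.

[Golowich *et al.*, 2022] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[Hsu *et al.*, 2007] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *NIPS*, 2007.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[Karabulut and Braun, 2026] N. N. Karabulut and T. Braun. The curious case of exploding DecPOMDPs: Containing the fire through policy counting. arXiv:2608.17749, 2026.

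[Kearns *et al.*, 2002] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

[Papadimitriou and Tsitsiklis, 1987] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

[Papadimitriou and Tsitsiklis, 1999] C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2), 1999.

[Smith and Simmons, 2004] T. Smith and R. Simmons. Heuristic search value iteration for POMDPs. In *UAI*, 2004.

[Wandzel *et al.*, 2019] A. Wandzel, Y. Oh, M. Fishman, N. Kumar, L. L. S. Wong, and S. Tellex. Multi-object search using object-oriented POMDPs. In *ICRA*, 2019.

[Wandzel *et al.*, n.d.] A. Wandzel, S. Kim, S. Tellex, and Y. Oh. OO-POMCP: Robust multi-object planning for object-oriented POMDPs.

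[Yan *et al.*, 2024] C. Yan, W. Wang, and L. Ying. Achieving $\tilde{O}(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003, 2024.

[Zhai, 2018] A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170, 2018.
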